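# The Spectrum of the Reduced Hessian and the Exact Rate of Fixed-Point Shrinkage for Gaussian Compressed Sensing

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the shrinkage iteration for the problem

$$\min_x\ \|x\|_1+\tfrac12\|Ax-b\|_M^2 .$$

Here $A\in\mathbb R^{m\times n}$ is Gaussian, $m/n\to\delta\in(0,1)$, $b$ consists of possibly noisy measurements of a signal independent of $A$, and $M=(aAA^\top+cI)^{-1}$ with $a,c$ fixed. We determine the limiting spectrum, extreme eigenvalues included, of the Hessian restricted to the active set of the solution. Because this set is selected by the data, the spectrum can have outliers, which we compute. We then prove that, from any point within $O(\sqrt n)$ of the solution, the iteration contracts at essentially the corresponding rate after a number of steps independent of $n$. The result also gives the largest admissible step size. For noiseless, unweighted problems with vanishing regularization, the smallest eigenvalue near the Donoho–Tanner curve is an outlier, and it vanishes as the $3/2$ power of the distance to the curve.

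**Keywords:** $\ell_1$ regularization, fixed-point algorithm, $q$-linear convergence, reduced Hessian, random matrices, compressed sensing.

# 1 Introduction

Sparse solutions of underdetermined linear systems are commonly computed from

$$\min_{x\in\mathbb R^n}F(x):=\|x\|_1+f(x),\qquad f(x)=\tfrac12(Ax-b)^\top M(Ax-b),\tag{1}$$

where the positive definite matrix $M$ includes the regularization parameter. When $A$ is large and dense, the simplest solver is the fixed-point iteration

$$x^{k+1}=s_\tau\big(x^k-\tau\nabla f(x^k)\big),\qquad s_\tau(t)=\operatorname{sgn}(t)\max\{|t|-\tau,0\}.\tag{2}$$

Let $x^*$ solve (1), and put

$$H=A^\top MA,\qquad g=-\nabla f(x^*),\qquad E=\{i:|g_i|=1\}.$$

Hale, Yin and Zhang [12] showed that for $0<\tau<2/\|H\|$ the iterates eventually vanish outside $E$. If the *reduced Hessian* $H_{EE}$ is nonsingular, they then converge $q$-linearly at a rate governed by its spectrum.

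## 1.1 The Reduced Hessian in Compressed Sensing

This theorem does not say how fast (2) is on compressed sensing problems. The set $E$ is computed from $A$, so the submatrix $A_E$ is not Gaussian even when $A$ is. Moreover, the bound in [12] on the time needed to identify $E$ grows at least linearly in $n$ when $\|x^0-x^*\|^2$ is of order $n$.

The experiments in [12, §7.2.1] nevertheless show iteration counts that hardly depend on $n$. In [12, §4.3] it is also proposed, as a topic for further study, to raise the step size towards $2/\lambda_{\max}(H_{EE})$ late in the computation. To do so one must know this eigenvalue and know when the change is safe.

## 1.2 Our Approach and Main Results

We address two questions. What is the spectrum of $H_{EE}$? How soon does it control the iteration? We answer both for Gaussian $A$, with $m/n\to\delta<1$ and all other parameters fixed. Our weights $M$ include those recommended in [12], and they also cover uniformly random matrices with orthonormal rows. No sparsity or restricted isometry condition is imposed.

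Theorem 4.1 shows that the spectrum converges to the bulk that an independent set $E$ would give, together with the zeros of an explicit function. The conclusion holds simultaneously for all index sets near $E$. For $M=\mu I$ the outliers come from a quadratic equation. They can change the order of the condition number: in the noiseless, small-regularization limit, at relative distance $\Delta$ from the Donoho–Tanner curve, the bulk begins at order $\Delta$ while the smallest eigenvalue is of order $\Delta^{3/2}$ (Theorem 6.1).

Theorem 4.2 shows that this spectrum controls (2) after a bounded number of steps, without waiting for $E$ to be identified. From then on the larger step sizes proposed in [12] are safe.

The proofs rest on using the solution of (1) as a coordinate on the space of data. This gives the exact conditional law of $A$ given the solution. Up to a polynomial factor, it also bounds the law of the solution by that of a model with independent Gaussian coordinates.

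## 1.3 Several Related Results

Linear convergence of (2) with instance-dependent constants is studied further in [6, 17]. Global linear rates hold under restricted eigenvalue conditions [1, 21]. Projected gradient converges linearly, to within the noise level, up to the Donoho–Tanner curve [14]. These results do not give the limiting rate of convergence to the solution of (1). Exact average-case rates are known for quadratic objectives [15].

The scalar equations (4) below belong to the known asymptotic theory of Gaussian regression [4, 13, 18]. We rederive what we need, including the noiseless cases. Marchenko–Pastur laws for selected Gram matrices appear in [16], but a bulk law does not locate extreme eigenvalues.

Our change of variables is of Kac–Rice type. Related arguments give the bulk of the Hessian at minimizers of smooth empirical risks [2] and local convexity of the TAP free energy [7]. For a fixed design, Zhou [22] obtained the density of the Lasso from its optimality conditions. Locating outliers through a determinant of bounded size is standard [3, 5].

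## 1.4 Notation and Organization

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{clip}$ for projection onto $[-1,1]$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Constants $C$ do not depend on $n$.

Section 2 describes the model and Section 3 the change of variables. The main theorems are stated in Section 4 and proved in Section 5. Section 6 treats vanishing regularization and partial DCT matrices, and Section 7 concludes.

# 2 Optimality and the Random Model

**Assumption 1.** *We have $m/n\to\delta\in(0,1)$ and*

$$b=Ay+\sigma w,\qquad M=(aAA^\top+cI)^{-1}.$$

*The entries of $A$ are independent $N(0,1/m)$, and $w\sim N(0,I_m)$ is independent of $A$. The numbers $a,c,\sigma\ge0$ are fixed, with $a+c>0$. The vectors $y$ are deterministic, $\|y\|^2=O(n)$, and their empirical distributions converge weakly to the law of a random variable $Y$. Either $\sigma>0$ or $\mathbb P(Y\ne0)>0$.*

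A random $y$ independent of $(A,w)$ is covered by conditioning. Three cases are of particular interest.

- If $a=0$ and $c=1/\mu$, then $M=\mu I$.
- If $y$ is a sparse signal plus Gaussian noise of variance $\sigma_1^2$, then $(a,c)=(\sigma_1^2,\sigma^2)/\mu$ gives the weight of [12, §7.1].
- If $c=\sigma=0$ and $a=1/\mu$, then $f(x)=\frac\mu2\|B(x-y)\|^2$, where $B=(AA^\top)^{-1/2}A$ is uniformly distributed among matrices with orthonormal rows.

The optimality conditions for (1) are

$$g=A^\top z\in\partial\|x^*\|_1,\qquad b-A(x^*+ag)=cz,\tag{3}$$

where $z=M(b-Ax^*)$. The columns of $A$, and hence those of $M^{1/2}A$, are almost surely in general position, so $x^*$ is unique [19].

The limits will be expressed through a scalar model. Let $Z\sim N(0,1)$ be independent of $Y$. For $\kappa,\theta>0$ put

$$X=s_{\theta+a}(Y+\kappa Z),\qquad V=\frac\theta\kappa\operatorname{clip}\frac{Y+\kappa Z}{\theta+a},\qquad U=Z-V,\qquad p=\mathbb P(X\ne0),$$

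and consider the equations

$$\frac{\sigma^2}{\kappa^2}+\frac{\mathbb EU^2}{\delta}=1,\qquad \frac c\theta+\frac1\delta\Big(p+(1-p)\frac a{\theta+a}\Big)=1.\tag{4}$$

**Lemma 2.1.** *Under Assumption 1, the system* (4) *has exactly one solution in $(0,\infty)^2$.*

Uniqueness is proved in the Appendix and existence in Lemma 5.2. Unless stated otherwise, $X,V,U,p$ refer to this solution. Note that $0<p<\delta$.

# 3 The Law of the Data Given the Solution

In this section $c>0$ and $(y,\sigma)\neq0$, and $\theta>0$ is arbitrary.

## 3.1 Optimality as a Change of Variables

The matrix $\bar A=[A,\ w/\sqrt m]$ has independent $N(0,1/m)$ entries. Almost surely $b\ne0$, so $z\neq0$ by (3). Define

$$h=(x^*+ag-y,\ -\sigma\sqrt m),\qquad \bar g=\bar A^\top z,\qquad \beta=\|z\|,\qquad \hat z=z/\beta .$$

Then (3) gives

$$\bar A^\top\hat z=\bar g/\beta,\qquad \bar Ah=-c\beta\hat z,\qquad c\beta^2=-\bar g^\top h.\tag{5}$$

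The single vector $\xi=h+\theta\bar g\in\mathbb R^{n+1}$ determines $x^*,h,\bar g$ and $\beta$. Indeed, $h_{n+1}$ is constant, and

$$x_i^*=s_{\theta+a}(y_i+\xi_i),\qquad g_i=\operatorname{clip}\frac{y_i+\xi_i}{\theta+a}\qquad(i\le n).\tag{6}$$

Almost everywhere $\partial h/\partial\xi$ is a diagonal matrix $J$. Its entries are $J_i=1$ on $E$, $J_i=a/(\theta+a)$ for the other $i\le n$, and $J_{n+1}=0$. Also $\partial\bar g/\partial\xi=J':=(I-J)/\theta$.

For given $(\xi,\hat z)$, the matrices satisfying (5) are

$$\bar A=\hat z\bar g^\top/\beta+\bar G,\qquad \hat z^\top\bar G=0,\quad\bar Gh=0.\tag{7}$$

Let $\mathbb P_0$ be the law of (7) when $\bar G$ is a centered Gaussian on this subspace, with variance $1/m$ in every direction. Put

$$D=\det(cJ'+\bar A^\top\bar AJ).$$

**Proposition 3.1.** *Given $(\xi,\hat z)$, the law of $\bar A$ has density $D/\mathbb E_0D$ with respect to $\mathbb P_0$. On the set $\{\bar g^\top h<0\}$, the vector $\xi$ has the density*

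$$\mathsf p(\xi)=\frac{|S^{m-1}|}2\Big(\frac m{2\pi}\Big)^{\frac{m+n}2}e^{-m\|\bar g\|^2/(2\beta^2)}\Big(\frac{c\beta}{\|h\|}\Big)^{m-1}(c\beta)^{-n-1}\,\mathbb E_0D.\tag{8}$$

*Proof.* Take any $\xi$ with $\bar g^\top h<0$, any unit vector $\hat z$, and any $\bar G$ as in (7). The resulting data satisfy (3) with $z=\beta\hat z$. By uniqueness of $x^*$, almost every $\bar A$ arises exactly once in this way.

Represent $\bar G$ in local smooth orthonormal frames for $\hat z^\perp$ and $h^\perp$. The map $(\xi,\hat z,\bar G)\mapsto\bar A$ is locally Lipschitz, and its derivative in $\bar G$ is an isometry onto the subspace in (7). Its Jacobian is therefore that of the map sending $(d\xi,d\hat z)$ to the remaining components of $d\bar A$. By (5) these components are

$$d\bar A^\top\hat z=\beta^{-1}N\,d\xi-\bar G^\top d\hat z,\qquad (I-\hat z\hat z^\top)\,d\bar A\frac h{\|h\|}=-\frac{\bar GJ\,d\xi+c\beta\,d\hat z}{\|h\|},$$

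where $N=J'+\bar g(h^\top J'+\bar g^\top J)/(2c\beta^2)$. A Schur complement gives the Jacobian

$$(c\beta/\|h\|)^{m-1}(c\beta)^{-n-1}\,|\det(cN+\bar G^\top\bar GJ)|.$$

Since $\bar G^\top\bar G=\bar A^\top\bar A-\bar g\bar g^\top/\beta^2$ and $\bar A^\top\bar Ah=-c\bar g$,

$$cN+\bar G^\top\bar GJ=\Big(I+\frac{\bar gh^\top}{2c\beta^2}\Big)(cJ'+\bar A^\top\bar AJ).$$

The first factor has determinant $1/2$, and $D\ge0$ by (11) below. Finally $\|\bar A\|_F^2=\|\bar g\|^2/\beta^2+\|\bar G\|_F^2$, so the area formula proves both assertions. □

## 3.2 Properties of the Density

Let $\phi_\kappa$ be the density of $N(0,\kappa^2I_{n+1})$. Let $\Pi(\xi)$ be the probability that independent Bernoulli$(J_i)$ variables, $i\le n$, and an independent Poisson$(mc/\theta)$ variable add up to $m$.

**Lemma 3.1.** *For every event $\mathcal B$,*

$$\mathbb P(\mathcal B\mid\xi,\hat z)\le(m+1)\,\mathbb P_0(\mathcal B)^{1/2}.\tag{9}$$

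*Moreover, with $r=\|h\|/(\theta\beta)$ and an absolute constant $C$,*

$$\mathsf p(\xi)\le C\sqrt m\,\frac\theta c\Big(1+\frac{\|\bar g\|^2}{\beta^2}\Big)r^{1-m}e^{m(r^2-1)/2}\,\phi_{\theta\beta/\sqrt m}(\xi)\,\Pi(\xi).\tag{10}$$

*Proof.* Expansion in principal minors gives

$$D=\sum_{T}\Big(\prod_{i\in T}J_i\prod_{i\notin T}(1-J_i)\Big)(c/\theta)^{n+1-|T|}\det(\bar A_T^\top\bar A_T).\tag{11}$$

Let $1\le k=|T|\le m$. Under $\mathbb P_0$, in an orthonormal basis beginning with $\hat z$, the matrix $\bar A_T$ has one fixed row $\bar g_T^\top/\beta$. Its other $m-1$ rows are independent $N(0,\Sigma/m)$ with $\Sigma\preceq I$.

If $\Sigma$ is nonsingular, multiply on the right by $\Sigma^{-1/2}$, rotate the fixed row onto the last axis, and orthogonalize the columns. This shows that $\det(\bar A_T^\top\bar A_T)$ is distributed as

$$\Big(\frac{\bar g_T^\top\operatorname{adj}(\Sigma)\bar g_T}{\beta^2}+\det\Sigma\,\frac{\chi^2_{m-k}}m\Big)\prod_{i=1}^{k-1}\frac{\chi^2_{m-i}}m,\tag{12}$$

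with independent chi-square variables. The singular case follows by continuity.

The second moment of (12) is at most $\prod_{j\le m}(1+2/j)\le(m+1)^2$ times its squared mean. Minkowski's inequality in (11) gives $(\mathbb E_0D^2)^{1/2}\le(m+1)\mathbb E_0D$, and (9) follows by Cauchy–Schwarz.

The mean of (12) is at most $(1+\|\bar g\|^2/\beta^2)\,m!/((m-k)!\,m^k)$. Hence

$$\mathbb E_0D\le\Big(1+\frac{\|\bar g\|^2}{\beta^2}\Big)\Big(\frac c\theta\Big)^{n+1-m}\frac{m!}{m^m}\,e^{mc/\theta}\,\Pi(\xi).$$

Insert this in (8) and use $\|\xi\|^2=\|h\|^2-2c\theta\beta^2+\theta^2\|\bar g\|^2$. Stirling's formula gives $|S^{m-1}|(m/2\pi)^{(m-1)/2}m!/m^m\le C\sqrt m\,e^{-m/2}$, and (10) results. □

# 4 Convergence Analysis

## 4.1 The Spectrum of the Reduced Hessian

Let $\nu$ be the limiting eigenvalue distribution of $H_{TT}$ for *deterministic* sets $T$ with $|T|/n\to p$. Its existence is recalled in the proof of Lemma 5.3. Since $p<\delta$, its support is a compact subset of $(0,\infty)$.

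**Definition 1.** *For $\lambda<0$ put $K_\lambda=a-\mathbf 1_{\{X\ne0\}}/\lambda$. Let $t=t(\lambda)$ be the unique positive solution of*

$$\frac ct+\frac1\delta\,\mathbb EJ_\lambda=1,\qquad J_\lambda:=\frac{K_\lambda}{K_\lambda+t},\tag{13}$$

*and define*

$$\Psi(\lambda)=\Big(c+\frac t\delta\mathbb E[J_\lambda V^2]\Big)\Big(1-\frac1\delta\mathbb E[J_\lambda U^2]\Big)+\frac t{\delta^2}\big(\mathbb E[J_\lambda VU]\big)^2.\tag{14}$$

**Theorem 4.1** (The spectrum). *Under Assumption 1, $\Psi$ extends analytically to $\mathbb C\setminus\operatorname{supp}\nu$. It has finitely many zeros there, all real and positive. Let $\mathcal S$ be the union of $\operatorname{supp}\nu$ and these zeros.*

*i. In probability, $|E|/n\to p$ and the eigenvalue distribution of $H_{EE}$ converges weakly to $\nu$.*

*ii. For every $\varepsilon>0$ there is $\gamma>0$ such that w.h.p., for all $T$ with $|T\triangle E|\le\gamma n$, the spectrum of $H_{TT}$ is within Hausdorff distance $\varepsilon$ of $\mathcal S$.*

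*In particular, the extreme eigenvalues of $H_{EE}$ converge in probability to $\lambda_-:=\min\mathcal S>0$ and $\lambda_+:=\max\mathcal S$.*

The proof is given in Section 5.1. In the two extreme cases of the weight, at most two points of $\mathcal S$ lie outside the bulk.

**Corollary 4.1.** *Let Assumption 1 hold.*

*i. Let $a=0$, $c=1/\mu$, $\rho=p/\delta$ and $\alpha=\theta/\kappa$. Then $\mathcal S/\mu$ consists of the interval $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$ and the points $(1-\zeta)(1-\rho/\zeta)$, where $|\zeta|>\sqrt\rho$ and*

$$(\zeta-\rho+\alpha^2\rho)\Big(\zeta-\frac{\mathbb E[U^2;X\ne0]}\delta\Big)+\Big(\frac{\mathbb E[VU;X\neq0]}\delta\Big)^2=0.\tag{15}$$

*ii. Let $c=0$ and $a=1/\mu$. Then $\mathcal S/\mu$ consists of the interval with endpoints $\big(\sqrt{\delta(1-p)}\pm\sqrt{p(1-\delta)}\big)^2$, the point $1$ if $p+\delta>1$, and the points*

$$\delta(1-p)+p(1-\delta)-\delta(1-\delta)\zeta-p(1-p)/\zeta.\tag{16}$$

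*Here $|\zeta|^2>p(1-p)/(\delta(1-\delta))$ and, with $J=\delta+(\mathbf 1_{\{X\ne0\}}-p)/\zeta$,*

$$\mathbb E[JV^2]\,(\delta-\mathbb E[JU^2])+(\mathbb E[JVU])^2=0.$$

*Proof.* The law $\nu$ is the scaled Marchenko–Pastur law in case i and Wachter's law [20] in case ii.

In case i put $\zeta=1-t\lambda$. Then $J_\lambda=\mathbf 1_{\{X\ne0\}}/\zeta$, and (13) gives $t=c\zeta/(\zeta-\rho)$ and $\lambda=\mu(1-\zeta)(1-\rho/\zeta)$. This maps $\{|\zeta|>\sqrt\rho\}$ conformally onto the complement of the bulk. On that domain $\Psi$ equals the left side of (15) times the nonvanishing factor $t/\zeta^2$.

In case ii, (13) says $\mathbb EJ_\lambda=\delta$. The values of $J_\lambda$ on $\{X\ne0\}$ and $\{X=0\}$ can thus be written $j_1=\delta+(1-p)/\zeta$ and $j_0=\delta-p/\zeta$. Solving for $t$ and $\lambda$ gives $t=a(1-j_0)/j_0$ and $a\lambda=j_0(1-j_1)/(j_0-j_1)$, which is (16). This maps the stated domain conformally onto the complement of the interval. There $t$ is finite, and it vanishes only when $p+\delta>1$ and $\lambda=\mu$. □

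## 4.2 Global Linear Rate of Convergence

Let $L=\ell/(a\ell+c)$, where $\ell=(1+\delta^{-1/2})^2$. This is the limit of $\|H\|$, so $\lambda_+\le L$. Put

$$q(\tau)=\max\{|1-\tau\lambda_-|,\ |1-\tau\lambda_+|\}.$$

**Theorem 4.2** (The rate). *Let Assumption 1 hold.*

*i. Fix $R>0$, $\tau_0\in(0,2/L)$, $\tau\in(0,2/\lambda_+)$ and $0<\varepsilon<1-q(\tau)$. There is $k_0$, independent of $n$, for which the following holds w.h.p. Start from any $x^0$ with $\|x^0-x^*\|\le R\sqrt n$, and use the step $\tau_0$ for $k<k_0$ and $\tau$ afterwards. Then*

$$\|x^{k+1}-x^*\|\le(q(\tau)+\varepsilon)\,\|x^k-x^*\|\qquad\text{for all }k\ge k_0.\tag{17}$$

*ii. If $c>0$, then in part i, w.h.p., $\operatorname{sgn}x^k=\operatorname{sgn}x^*$ for all $k\ge C\log n$.*

*iii. Suppose that $c>0$, or that $b$ has a density given $A$. Fix any $\tau>0$. W.h.p. there are a neighborhood of $x^*$ and starting points arbitrarily close to $x^*$ for which every step taken inside the neighborhood multiplies the error by $\|I-\tau H_{EE}\|$. This factor tends to $q(\tau)$ in probability.*

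Under the hypothesis of part iii, the factor $q(\tau)$ therefore cannot be improved, and $x^*$ is unstable for $\tau>2/\lambda_+$. The best constant step for the second phase is $2/(\lambda_-+\lambda_+)$, with factor $(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)$.

## 4.3 Discussion

Take $\tau=\tau_0$ and $q=q(\tau)$. Let $N(\mathit{tol})$ be the least number of steps that reduces the error by the factor $\mathit{tol}$ from every starting point allowed in part i. Under the hypothesis of part iii and for small $\varepsilon$, w.h.p.

$$\frac{\log(1/\mathit{tol})}{\log(1/(q-\varepsilon))}\le N(\mathit{tol})\le k_0+1+\frac{\log(1/\mathit{tol})}{\log(1/(q+\varepsilon))}\qquad\text{for all }\mathit{tol}\in(0,1).$$

This gives the iteration count with its leading constant and with no dependence on $n$. It applies to each stage of a continuation scheme with a fixed finite list of parameters.

The lower bound concerns the worst starting point, and a particular one might do better. Our proof gives no explicit value of $k_0$. Computing $\lambda_\pm$ requires $\sigma$ and the law of $Y$.

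# 5 Proofs of Convergence Results

## 5.1 Proof of Theorem 4.1

Put $c_n=c$ if $c>0$, and $c_n=1/n$ if $c=0$. In Lemmas 5.1–5.3 the finite-dimensional problem has $c_n$ in place of $c$, so Section 3 applies. Define

$$\hat\kappa=\|h\|/\sqrt m,\qquad\hat\theta=\|h\|/\beta,\qquad v=g/\beta,\qquad u=(h_1,\dots,h_n)/\|h\|.$$

**Lemma 5.1.** *W.h.p. $\|x^*\|\le C\sqrt n$ and $(\hat\kappa,\hat\theta)\in[1/C,C]^2$. The first bound also holds for the unmodified problem with $c=0$.*

*Proof.* We use two standard consequences of the Gaussian singular value bounds and Gordon's escape theorem [11, Ch. 9]. W.h.p. the $m$ singular values of $A$ and of $\bar A$ lie in $[1/C,C]$, and

$$\|x\|\le C\big(\|Ax\|+\|x\|_1/\sqrt n\big)\quad\text{for all }x.\tag{18}$$

Thus $\|M\|\le C$ and $\beta\le C\|g\|\le C\sqrt n$. Also $\|x^*\|_1\le F(0)\le Cn$, and $\|Ax^*\|\le C\sqrt n$ by (3). Now (18) bounds $\|x^*\|$, and hence $\|h\|$, by $C\sqrt n$.

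For a fixed $T$, the vector $b-A_Ty_T$ is independent of $A_T$. Its entries are independent Gaussians of variance $\sigma^2+\|y_{T^c}\|^2/m$, which is bounded below when $|T|/n$ is small. A chi-square tail bound and a union bound give, w.h.p.,

$$\operatorname{dist}(b,\operatorname{range}A_T)\ge\sqrt n/C\quad\text{whenever }|T|\le n/C.$$

On the other hand, $|E|\le\|g\|^2\le C\beta^2$, and $\operatorname{dist}(b,\operatorname{range}A_E)\le C\beta$ by (3). Hence $\beta\ge\sqrt n/C$.

It remains to show $\beta\le C\|h\|$. For $c>0$ this follows from (5). For $c=0$ we have $a>0$ and $g_i=\operatorname{clip}((y_i+h_i)/a)$. Thus $g$ is within $\|h\|/a$ of the deterministic vector $g^0=\operatorname{clip}(y/a)$. W.h.p. $\|g^0\|\le C\operatorname{dist}(g^0,\operatorname{range}A^\top)$, while $g\in\operatorname{range}A^\top$. Therefore $\|g^0\|$, $\|g\|$ and $\beta$ are all at most $C\|h\|$. □

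**Lemma 5.2.** *The system* (4) *has a solution, and the following statements hold.*

*i. In probability, $|E|/n\to p$. The Gram matrices of $(v_E,u_E)$ and $(v_{E^c},u_{E^c})$ converge to $\delta^{-1}$ times the second-moment matrices of $(V,U)\mathbf 1_{\{X\ne0\}}$ and $(V,U)\mathbf 1_{\{X=0\}}$, respectively.*

*ii. Call $i$ $\omega$-critical if $i\notin E$ and $|g_i|\ge1-\omega$, or if $i\in E$ and $|x_i^*|\le\omega$. For each fixed $\omega>0$, w.h.p. at most $C\omega n$ indices are $\omega$-critical, with $C$ independent of $\omega$. W.h.p. none is $n^{-6}$-critical.*

*iii. For each $\varepsilon>0$ there is $\gamma>0$ such that w.h.p. $\|v_T\|^2+\|u_T\|^2\le\varepsilon$ whenever $|T|\le\gamma n$.*

*Proof.* Cover $[1/C,C]^2$ by $O(n^2)$ squares of side $1/n$. For a square with corner $(\kappa,\theta)$, use this $\theta$ to define $\xi$.

Consider the set of $\xi$ for which $(\hat\kappa,\hat\theta)$ lies in the square and $\|\bar g\|\le C\beta$. The last inequality holds whenever $\|\bar A\|\le C$. On this set $r=1+O(1/n)$, $\theta\beta/\sqrt m=\kappa+O(1/n)$ and $\|\xi\|^2=O(n)$. So (10) gives

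$$\mathsf p(\xi)\le Cn^2\,\phi_\kappa(\xi)\,\Pi(\xi).\tag{19}$$

We may therefore discard, in all squares at once, every event that is exponentially unlikely under $\phi_\kappa$.

By (6), each quantity needed below is an average $n^{-1}\sum_i\psi(y_i,\xi_i)$ with $|\psi|\le C(1+\xi_i^2)$. The summands are:

- $1$, $g_i^2$, $g_ih_i$ and $h_i^2$, restricted to $E$ or to $E^c$;
- the indicator that $i$ is $\omega$-critical;
- $h_i^2\mathbf 1_{\{|h_i|>s\}}$ for a fixed $s$.

Under $\phi_\kappa$, Bernstein's inequality gives exponential concentration of these averages. Their means converge to $\mathbb E\psi(Y,\kappa Z)$, uniformly in $(\kappa,\theta)$, for the first two kinds. Indeed, $\mathbb E\psi(y,\kappa Z)$ is then bounded and jointly continuous in $(y,\kappa,\theta)$. The means of the third kind are uniformly small for large $s$, since $|h_i|\le|\xi_i|+\theta$.

Now $\hat\kappa^2=\sigma^2+m^{-1}\sum_{i\le n}h_i^2$. So the corner of the square containing $(\hat\kappa,\hat\theta)$ satisfies the first equation of (4) up to an error tending to zero in probability. By Chernoff's bound, $\Pi(\xi)$ is exponentially small if $|\sum_iJ_i+mc_n/\theta-m|\ge\varepsilon n$. Hence the same is true of the second equation.

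By compactness, (4) has a solution. By uniqueness, $(\hat\kappa,\hat\theta)$ converges to it in probability. Part i follows, and part iii follows from the third kind of average and $|g_i|\le1$.

Under $\phi_\kappa$, each index is $\omega$-critical with probability at most $C\omega$. This gives the first claim in part ii. By (19), the probability of an $n^{-6}$-critical index is at most $Cn^2\cdot n^2\cdot n\cdot n^{-6}+o(1)=o(1)$. □

The matrix $H$ is unchanged when the rows of $A$ are rotated. Under $\mathbb P_0$ we may thus take

$$A=\begin{bmatrix}v^\top\\ G\,(I-uu^\top)^{1/2}\end{bmatrix},\tag{20}$$

where $G\in\mathbb R^{(m-1)\times n}$ has independent $N(0,1/m)$ entries.

**Lemma 5.3.** *The function $\Psi$ has the properties stated in Theorem 4.1. Let $(T,v,u)$ be deterministic, with $\|u\|\le1$ and with the limits listed for $(E,v,u)$ in Lemma 5.2 i, and let $A$ be given by* (20)*. Fix $\varepsilon>0$. Outside an exponentially unlikely event, the spectrum of $H_{TT}$ is within Hausdorff distance $\varepsilon$ of $\mathcal S$, and its eigenvalue distribution is within Lévy distance $\varepsilon$ of $\nu$.*

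*Proof.* Let $P_T$ be the coordinate projection, and put

$$K=aI-P_T/\lambda,\qquad M_0=(aGG^\top+c_nI)^{-1},\qquad H_0=G_T^\top M_0G_T,$$

$$W=G^\top(c_nI+GKG^\top)^{-1}G.$$

Let $\mathcal V\subset\mathbb R^n$ be spanned by $v_T,v_{T^c},u_T,u_{T^c}$, extended by zero. We need two facts about $G$.

(a) *The eigenvalue distribution of $H_0$ converges to $\nu$, and its spectrum converges to $\operatorname{supp}\nu$.* We use the strong asymptotic freeness of real Gaussian and deterministic matrices [10]. It implies that every self-adjoint polynomial in $G^\top G$ and $P_T$ has a limiting eigenvalue distribution and, asymptotically, no eigenvalues outside any neighborhood of its support. This applies to $H_0$ by polynomial approximation. Indeed, $G^\top M_0G$ is, up to $O(1/n)$, a fixed function of $G^\top G$ that is continuous on the limiting spectrum.

(b) *For fixed $\lambda<0$, the compression of $W-(K+tI)^{-1}$ to $\mathcal V$ tends to zero.* Put $1/t_n=m^{-1}\operatorname{tr}(c_nI+GKG^\top)^{-1}$. The Sherman–Morrison formula and concentration of Gaussian quadratic forms give $W_{ii}=(K_{ii}+t_n)^{-1}+o(1)$. The identity $m-1=mc_n/t_n+\operatorname{tr}KW$ and (13) then give $t_n\to t$. Finally, $W$ is bounded, and its law is invariant under separate orthogonal transformations of $\mathbb R^T$ and $\mathbb R^{T^c}$. Its compression to $\mathcal V$ is therefore determined, up to $o(1)$, by the traces of its two diagonal blocks.

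Both limits hold in probability. The quantities involved are Lipschitz functions of $G$ on the set where its singular values lie in $[1/C,C]$, and the complement of this set is exponentially unlikely. By Gaussian concentration, each fixed deviation in (a) or (b) is exponentially unlikely. By a diagonal argument, it now suffices to prove convergence along any deterministic sequence of such matrices $G$ that satisfies (a), and satisfies (b) at all negative rational $\lambda$.

Consider

$$\Psi_n(\lambda)=\frac{\det(c_nI+AKA^\top)}{\det(c_nI+GKG^\top)}=\frac{\det M_0}{\det M}\cdot\frac{\det(\lambda I-H_{TT})}{\det(\lambda I-H_0)}.\tag{21}$$

Write $A=\hat GS$, where $\hat G=\operatorname{diag}(1,G)$ and $S$ consists of the row $v^\top$ above $(I-uu^\top)^{1/2}$. With $B=SKS^\top+\operatorname{diag}(c_n-1,-K)$,

$$c_nI+AKA^\top=\operatorname{diag}(1,\ c_nI+GKG^\top)+\hat GB\hat G^\top.\tag{22}$$

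The symmetric matrix $B$ acts only on $\mathbb R\oplus\mathcal V$, which has dimension at most five. Thus $\Psi_n=\det(I+B\operatorname{diag}(1,W))$ is a determinant of bounded size.

For rational $\lambda<0$, fact (b) lets us replace $W$ by $(K+tI)^{-1}$. With $\tilde J=K(K+tI)^{-1}$, we obtain

$$\begin{aligned}\Psi_n(\lambda)+o(1)&=\frac{\det(\operatorname{diag}(c_n,tI)+SKS^\top)}{\det(K+tI)}=c_n\det\Big(I+\tilde J\Big(\frac t{c_n}vv^\top-uu^\top\Big)\Big)\\&=(c_n+t\,v^\top\tilde Jv)(1-u^\top\tilde Ju)+t\,(v^\top\tilde Ju)^2\longrightarrow\Psi(\lambda).\end{aligned}$$

Next,

$$(c_nI+GKG^\top)^{-1}=M_0+M_0G_T(\lambda I-H_0)^{-1}G_T^\top M_0.$$

By (a), the functions $\Psi_n$ are therefore eventually analytic and uniformly bounded on each compact subset of $(\mathbb C\cup\{\infty\})\setminus\operatorname{supp}\nu$. Near $\lambda=0$ this uses (21) and the maximum principle. Vitali's theorem gives locally uniform convergence to an analytic extension of $\Psi$.

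This extension vanishes at neither $\infty$ nor $0$. As $\lambda\to-\infty$, $J_\lambda$ tends to the constant $a/(a+t)<1$. Both factors in (14) have positive limits, because $a+c>0$ and $\mathbb EU^2\le\delta$.

As $\lambda\uparrow0$, comparison of (13) with (4) gives $t\to\theta$. The first factor in (14) again has a positive limit, and the second tends to

$$\frac{\sigma^2}{\kappa^2}+\frac{\theta}{\delta(\theta+a)}\,\mathbb E[U^2;X=0].$$

On $\{X=0\}$ we have $\kappa U=(a\kappa Z-\theta Y)/(\theta+a)$, so this is positive by Assumption 1.

By Hurwitz's theorem and (21), the eigenvalues of $H_{TT}$ that stay away from $\operatorname{supp}\nu$ converge precisely to the zeros of $\Psi$. These zeros are therefore real and positive. They are finite in number because $\Psi$ is a nonzero algebraic function.

Finally, for $\lambda>0$, the number of eigenvalues of $H_{TT}$ above $\lambda$ equals the number of negative eigenvalues of $c_nI+AKA^\top$. By (22) it differs by at most five from the corresponding number for $H_0$. So the eigenvalue distribution tends to $\nu$, and every point of $\operatorname{supp}\nu$ is a limit of eigenvalues. □

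The last lemma is deterministic.

**Lemma 5.4.** *Let $\tilde g\in\partial\|x\|_1$, $e=\tilde g+\nabla f(x)$ and $d=x-x^*$. Then*

$$d^\top Hd\le\|e\|\|d\|,\qquad\|\tilde g-g\|\le\|e\|+(\|H\|\|e\|\|d\|)^{1/2}.$$

*Among the indices $i\notin E$ with $|\tilde g_i|=1$, all but $\|\tilde g-g\|^2/\omega^2$ are $\omega$-critical.*

*Proof.* We have $\tilde g-g=e-Hd$, and $(\tilde g-g)^\top d\ge0$ by monotonicity of the subdifferential. This gives both inequalities. A noncritical index of the stated kind has $|\tilde g_i-g_i|\ge\omega$. □

**Proof of Theorem 4.1**

*Proof.* First consider the problem with $c_n$, and fix $\varepsilon$. Lemma 5.3 holds along all admissible sequences and subsequences. Hence there are $\varepsilon_1,c_1>0$ such that, for large $n$, its exceptional probability is at most $e^{-c_1n}$ whenever $|T|/n$ and the Gram matrices are within $\varepsilon_1$ of their limits.

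By Lemma 5.2 i and iii, for small $\gamma$ this condition holds w.h.p. for all $T$ with $|T\triangle E|\le\gamma n$. Decrease $\gamma$ so that there are at most $e^{c_1n/2}$ such sets. Condition on $(\xi,\hat z)$, which determines $E,v,u$. By (9), the probability that some $T$ is exceptional is at most $(m+1)e^{-c_1n/4}$. This proves the theorem for $c>0$.

Now let $c=0$, and use primes for the problem with $c_n=1/n$. W.h.p. $\|M-M'\|+\|H-H'\|\le C/n$. Apply Lemma 5.4 to the primed problem, with $x=x^*$ and $\tilde g=g$. By Lemma 5.1, $\|e\|=O(n^{-1/2})$ and $\|d\|=O(\sqrt n)$. Together with Lemma 5.2 ii, this gives, in probability,

$$\|g-g'\|=o(\sqrt n),\qquad|E\setminus E'|=o(n).$$

The primed result for $T=E\cup E'$, together with $d^\top H'd\le\|e\|\|d\|$, gives $\|x^*-x'\|=o(\sqrt n)$. By Lemma 5.2 ii again, $|E'\setminus E|=o(n)$. All conclusions thus pass to the original problem. So does the bound $C\omega n$ on the number of $\omega$-critical indices, for each fixed $\omega$. □

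## 5.2 Proof of Theorem 4.2

*Proof.* i. By Theorem 4.1, choose $\gamma$ so that w.h.p.

$$\|I-\tau H_{TT}\|\le q(\tau)+\varepsilon,\qquad H_{TT}\succeq\tfrac12\lambda_-I\qquad\text{whenever }|T\triangle E|\le\gamma n.$$

Choose $\omega$ so that w.h.p. at most $\gamma n/4$ indices are $\omega$-critical. For a small constant $r_0$, let

$$\mathcal N=\{x:\ \|x-x^*\|\le r_0\sqrt n,\ \ |\operatorname{supp}x\setminus E|\le\gamma n/2\}.$$

We first show that a step of length $\tau$ maps $\mathcal N$ into itself and satisfies (17) there. For $x\in\mathcal N$ and $d=x-x^*$, the next iterate is

$$x^+=s_\tau\big(x^*+\tau g+(I-\tau H)d\big),\qquad\text{whereas}\qquad x^*=s_\tau(x^*+\tau g).$$

If $i\notin E$ is noncritical and $x_i^+\ne0$, then $|((I-\tau H)d)_i|\ge\tau\omega$. There are at most $Cr_0^2n/(\tau\omega)^2\le\gamma n/4$ such indices when $r_0$ is small. Hence $|\operatorname{supp}x^+\setminus E|\le\gamma n/2$.

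Let $T=E\cup\operatorname{supp}x\cup\operatorname{supp}x^+$. Since shrinkage is nonexpansive in each component,

$$\|x^+-x^*\|\le\|(I-\tau H_{TT})d_T\|\le(q(\tau)+\varepsilon)\|d\|.$$

It remains to reach $\mathcal N$. For a step of length $\tau_0$, put $d^+=x^+-x^*$. Firm nonexpansiveness of shrinkage gives

$$\|d^+\|^2\le\|d\|^2-\Big(\frac2{\tau_0\|H\|}-1\Big)\|\tau_0Hd\|^2-\|d-\tau_0Hd-d^+\|^2 .$$

Thus $\|x^+-x\|^2\le C(\|d\|^2-\|d^+\|^2)$. The iteration is nonexpansive, so the distances between successive iterates do not increase. Summation yields $\|x^k-x^{k-1}\|\le CR\sqrt{n/k}$.

The vector $e=(I/\tau_0-H)(x^{k-1}-x^k)$ belongs to $\partial F(x^k)$ and satisfies the same bound. For a large constant $k=k_0$, Lemma 5.4 gives $|\operatorname{supp}x^{k_0}\setminus E|\le\gamma n/2$. Its first inequality then gives $\|x^{k_0}-x^*\|\le2\|e\|/\lambda_-\le r_0\sqrt n$.

ii. By Lemma 5.2 ii, w.h.p. no index is $n^{-6}$-critical. By (17), the error falls below $n^{-7}$ within $O(\log n)$ steps. From then on the formula for $x^+$ gives the correct signs.

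iii. We claim that $\operatorname{supp}x^*=E$ w.h.p. For $c>0$ this follows from (6), because $\xi$ has a density. Otherwise, $H_{EE}$ is nonsingular w.h.p., and $x_E^*=H_{EE}^{-1}(A_E^\top Mb-g_E)$. Given $A$, there are finitely many choices of $(E,g_E)$. For each, the vanishing of a component of $x_E^*$ confines $b$ to a hyperplane, which has probability zero.

Consequently $d^+_E=(I-\tau H_{EE})d_E$ and $d^+_{E^c}=0$ for all sufficiently small $d$ supported on $E$. Take $d$ along an eigenvector attaining $\|I-\tau H_{EE}\|$, and apply Theorem 4.1. □

# 6 Two Applications

## 6.1 The End of the Continuation Path

For noiseless data, continuation sends $\mu$ to infinity. Let $p_0=\mathbb P(Y\ne0)\in(0,1)$, let $\varphi$ be the standard normal density, and put

$$p(\alpha)=p_0+(1-p_0)\,\mathbb P(|Z|>\alpha),\qquad\mathcal R(\alpha)=(1+\alpha^2)p(\alpha)-2(1-p_0)\alpha\varphi(\alpha).$$

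Direct differentiation gives

$$\mathcal R''=2p,\qquad\mathcal R-p=\tfrac12\alpha\mathcal R'.\tag{23}$$

Let $\alpha_0>0$ minimize $\mathcal R$. The value $\delta_0=\mathcal R(\alpha_0)$ is the Donoho–Tanner threshold for exact recovery [8].

**Theorem 6.1.** *Let Assumption 1 hold with $a=\sigma=0$, $c=1/\mu$ and $\delta_0<\delta<1$. Let $\alpha$ be the larger root of $\mathcal R(\alpha)=\delta$, and put $\rho=p(\alpha)/\delta$ and $\eta=\rho(1+\alpha^2)-1$.*

*As $\mu\to\infty$, the set $\mathcal S/\mu$ converges to the union of $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$ and the points $(1-\zeta)(1-\rho/\zeta)$, where*

$$(\zeta-\rho)^2=\eta(1-\zeta),\qquad|\zeta|>\sqrt\rho.\tag{24}$$

*This limit has a point below the interval exactly when $\eta>\rho(1-\sqrt\rho)$, and a point above it exactly when $\eta>\rho(1+\sqrt\rho)$.*

*If then $\Delta=\delta/\delta_0-1\downarrow0$, its least point is asymptotic to $\alpha_0\Delta^{3/2}$, whereas $(1-\sqrt\rho)^2\sim\alpha_0^2\Delta/4$.*

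*Proof.* Regard the scalar model as a function of $\kappa$ and $\tilde\alpha=\theta/\kappa$. As $\kappa\downarrow0$, dominated convergence shows that $\mathbb EU^2$ and its $\tilde\alpha$-derivative converge locally uniformly to $\mathcal R(\tilde\alpha)$ and $\mathcal R'(\tilde\alpha)$.

Since $\mathcal R'(\alpha)>0$, the first equation in (4) has a continuous solution $\tilde\alpha(\kappa)\to\alpha$. By (23), $\rho<1$. The second equation then holds with $c=\kappa\alpha(1-\rho)(1+o(1))$, which takes all small positive values. By Lemma 2.1, this describes the solution of (4) for large $\mu$.

On $\{X=0\}$ we have $U=-Y/\kappa$ and $|U|\le|Z|+\tilde\alpha$. Hence $\mathbb E[U^2;X=0]\to0$. Also $\mathbb EU^2=\delta$, and Gaussian integration by parts gives $\mathbb E[VU]=\mathbb E[ZU]-\delta=p-\delta$. The polynomial in (15) therefore tends to

$$(\zeta-\rho+\alpha^2\rho)(\zeta-1)+(1-\rho)^2=(\zeta-\rho)^2-\eta(1-\zeta).$$

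Here $\eta=2(1-p_0)\alpha\varphi(\alpha)/\delta>0$, so there is one root on each side of $\rho$. Evaluating the polynomial at $\pm\sqrt\rho$ gives the two criteria.

As $\Delta\downarrow0$, (23) gives $\alpha-\alpha_0\sim\sqrt\Delta$, $1-\rho\sim\alpha_0\sqrt\Delta$ and $\eta\to\alpha_0^2$. The larger root satisfies $1-\zeta\sim(1-\rho)^2/\eta\sim\Delta$. Thus $(1-\zeta)(1-\rho/\zeta)\sim\alpha_0\Delta^{3/2}$. □

The outlier is not confined to the vicinity of the threshold. One benchmark of [12] has $\delta=0.5$ and $p_0=0.1$, so that $\alpha\approx1.97$, $\rho\approx0.288$ and $\eta\approx0.405$. The least point is then about $0.192$, below the bulk edge at about $0.215$.

## 6.2 Partial DCT Matrices

We do not prove Theorem 4.1 for partial DCT matrices. The bound on the distance between successive iterates, which is used in practice as a stopping test, does carry over.

**Corollary 6.1.** *Let $B$ consist of $m$ uniformly chosen rows of the orthonormal DCT matrix, with $m/n\to\delta\in(0,1)$. Let $b=Bx_s+\sigma_1w$, where $B,x_s,w$ are independent. The entries of $x_s$ are independent copies of a variable $X_s$ that is zero with probability $1-p_0<1$ and centered Gaussian otherwise.*

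*Apply* (2) *to $f(x)=\frac\mu2\|Bx-b\|^2$, with fixed $0<\tau<2/\mu$ and $x^0=s_\tau(B^\top b)$. Compute $q(\tau)$ for $(a,c,\sigma)=(1/\mu,0,0)$, with $Y$ equal to $X_s$ plus independent $N(0,\sigma_1^2)$ noise. Then for every $\varepsilon>0$ there is $C$ such that, for each fixed $k$, w.h.p.*

$$\|x^{k+1}-x^k\|\le C(q(\tau)+\varepsilon)^k\sqrt n.$$

*Proof.* For a uniformly random $B$ with orthonormal rows, this follows from Theorem 4.2 and Lemma 5.1. Dudeja, Sen and Lu [9, Theorem 1(1) and Remark 2] compare that ensemble with the partial DCT with random column signs. They prove that empirical averages of quadratic functions of any fixed number of these iterates differ by $o(1)$ in probability. The column signs can be absorbed into $x_s$, because $X_s$ is symmetric and shrinkage is odd. □

# 7 Conclusions

For Gaussian compressed sensing in proportional dimensions, we have computed the limiting spectrum of the reduced Hessian. It determines the convergence factor and the admissible step sizes of fixed-point shrinkage after a bounded number of iterations. Treating the active set as independent of the matrix gives the correct bulk, but it can give the wrong rate and the wrong stability limit.

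Whether the extreme eigenvalues have the same limits for partial DCT matrices, or for matrices with independent non-Gaussian entries, is not settled here.

# A Appendix

### Proof of uniqueness in Lemma 2.1

*Proof.* Let $(\kappa_i,\theta_i)$, $i=1,2$, solve (4). Put $\beta_i=\kappa_i/\theta_i$ and $\Gamma_i=\beta_i(Z-U_i)$. Then $\Gamma_i\in\partial|X_i|$ and $Y+\kappa_iU_i=X_i+a\Gamma_i$. By monotonicity,

$$\mathbb E\big[(\Gamma_1-\Gamma_2)(\kappa_1U_1-\kappa_2U_2)\big]\ge0.$$

By the first equation of (4), $e_i=(U_i/\sqrt\delta,\ \sigma/\kappa_i)$ is a unit vector in $L^2\oplus\mathbb R$. By the second equation and Gaussian integration by parts, $\kappa_i\mathbb E[ZU_i]/\delta=\kappa_i-c\beta_i$. Dividing the inequality by $\delta$ and expanding gives

$$-c(\beta_1-\beta_2)^2-(\beta_1\kappa_2+\beta_2\kappa_1)(1-\langle e_1,e_2\rangle)\ge0.$$

Hence $e_1=e_2$, and so $V_1=V_2$. Since $\operatorname{ess\,sup}|V_i|=1/\beta_i$, we get $\beta_1=\beta_2$.

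If $\sigma>0$, the last coordinate of $e_i$ gives $\kappa_1=\kappa_2$. Otherwise $Y\ne0$ with positive probability, and $V_i$ changes sign exactly at $Z=-Y/\kappa_i$, so again $\kappa_1=\kappa_2$. It follows that $\theta_1=\theta_2$. □
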